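# Total variation regularization of an elliptic source problem can stably create infinitely many false edges

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the standard example of PDE-constrained optimization with total variation regularization. The source in $-\Delta u+u=v$, with Neumann conditions on the unit square, is to be recovered from exact $L^2$-observations of $u$. Let $g_0$ be any $C^1$ function of one coordinate with positive derivative, and let the fidelity weight $\rho$ be large. We prove that, for every true source in a $\rho$-dependent $C^1$-neighborhood of $g_0$, the minimizer jumps across infinitely many curves. The gaps between the curves and the heights of the jumps both decay with asymptotic ratio $q\approx0.3195$, where $q+1/q=1+\sqrt6$. For $g_0$ itself, the largest jump has exact order $\rho^{-1/6}$. Consequently, even for a linear source, the unconstrained split Bregman algorithm with a fixed penalty cannot approach the minimizer at a mesh-independent geometric rate.

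## 1 Introduction

Throughout the text,

- $\Omega=(0,1)^2$, with points $(s,x)$,
- $K=(I-\Delta)^{-1}$, with homogeneous Neumann conditions,
- $g\in C^1(\overline\Omega)$ is the true source and $d=Kg$ is the exact data,
- $\rho\ge1$ is the fidelity weight,
- $\|\cdot\|$ is the $L^2$-norm, and $c,C>0$ are generic constants.

We are concerned with the problem

$$\min_{v\in BV(\Omega)}\Big\{\frac12\rho\|u-d\|^2+\int_\Omega|Dv|\Big\},\tag{1}$$

subject to

$$-\Delta u+u=v\ \text{ in }\Omega,\qquad \nabla u\cdot n=0\ \text{ on }\partial\Omega .\tag{2}$$

Its discretization is Example 1 of Elvetun and Nielsen [12], who adapt the split Bregman method to such problems. They bound the cost of the inner KKT systems and quote a convergence theorem for the outer iteration on a fixed mesh. Their reason for choosing total variation (TV) is that the edges of the solution should separate physically different regions. Their test source is a step that depends on $x$ only.

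We replace the step by a smooth ramp and ask whether two natural improvements are possible. Can one guarantee that every edge of the solution is an edge of the source? Does a smooth source give the outer iteration a geometric rate that is uniform in the mesh size? Both answers are negative.

Our main result, Theorem 2, applies when $\rho$ is large and $g$ is sufficiently $C^1$-close to a function $g_0(x)$ with $g_0'>0$. The minimizer then contains an infinite staircase, whose widths and heights shrink with the asymptotic ratio $q$ given by

$$q+q^{-1}=1+\sqrt6,\qquad 0<q<1.\tag{3}$$

This ratio depends neither on $g$ nor on $\rho$. The source $g(s,x)=x$ is an example.

For denoising, where $K=I$, TV-regularization creates no new edges [5,7]. With finitely many measurements there are minimizers with finitely many steps, see e.g. [13]. Much of the fine analysis for other operators assumes a finite structure of this kind. Examples are the error estimates for one-dimensional elliptic control in [14, Assumption 4.4], the stability of edges in [11] and the linear convergence in [10]. We are not aware of an earlier proof that (1–2) creates infinitely many edges from a smooth source, even in one dimension.

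The mechanism comes from optimal control. Robbins [15] discovered that a trajectory can reach a third-order state constraint through a geometric sequence of touch points. The self-similar profile in Sect. 3, and hence the number $q$, belong to his model problem. The stability of related chattering for ordinary differential equations is treated in [17], and a chattering parabolic control is constructed in [9]. In [4], TV is used to suppress chattering, whereas here it is the cause.

Our contribution has two parts. We show that the boundary conditions in (2) force Robbins' behavior for every ramp. We then show that it survives without any symmetry, by reducing the two-dimensional optimality system exactly to a sixth-order obstacle problem on an interval.

The remaining sections are:

- Sect. 2 records the optimality conditions.
- Sect. 3 analyzes the obstacle problem.
- Sect. 4 treats sources that depend on $x$ only.
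- Sect. 5 contains the reduction and the main theorem.
- Sect. 6 derives lower bounds for the split Bregman algorithm.
- Sect. 7 concludes.

## 2 Optimality conditions

Our standing assumption is

$\mathcal A\mathbf 1$: $g_0\in C^1[0,1]$ and $g_0'>0$ on $[0,1]$.

We regard $g_0$ as a function on $\Omega$ that does not depend on $s$. The standard facts about $BV$ used below can be found in [1].

The operator $K$ is self-adjoint and injective, $K1=1$, and $BV(\Omega)\subset L^2(\Omega)$. Hence (1–2) has a unique solution $v$, see [8]. With $w=\rho K^2(g-v)$, it is characterized by

$$\int_\Omega w\phi\le\int_\Omega|D\phi|\quad\forall\phi\in BV(\Omega),\qquad\int_\Omega wv=\int_\Omega|Dv|.\tag{4}$$

In particular, $\int w=0$ and $\int v=\int g$.

We extend $g,v,w$ to be even and 2-periodic in each variable. Then $K$ is the inverse of $I-\Delta$ on a torus. Therefore, for $1<p<\infty$,

$$\Delta^2w=\rho g+2\Delta w-w-\rho v,\qquad\|w\|_{W^{4,p}}\le C_p\,\rho\|g-v\|_{L^p}.\tag{5}$$

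For a set $E\subset\Omega$, put $\mathcal F(E)=\int_\Omega|D\chi_E|-\int_Ew$. As in denoising [6], (4) and the coarea formula give

$$\mathcal F\ge0,\qquad\mathcal F(\{v>\tau\})=0\quad\text{for a.e. }\tau.\tag{6}$$

We write $v_0,w_0$ for the functions associated with $g=g_0$.

**Lemma 1** *Fix $\rho$ and let $g\to g_0$ in $C^1(\overline\Omega)$. Then $v$ stays bounded in $L^\infty$, and $v\to v_0$ in $L^p$ and $w\to w_0$ in $W^{4,p}$ for all $p<\infty$. In particular, $w\to w_0$ in $C^3$.*

*Proof* Comparison with $g$ gives $\int|Dv|\le\int|Dg|$, so $v$ is bounded in $BV$ and in $L^2$. Compactness, lower semicontinuity and uniqueness give $v\to v_0$ in $L^1$. By (5) with $p=2$, we have $|w|\le C$.

The $L^\infty$-bound is a standard consequence, cf. [3]. Let $\mathcal F(E)=0$ and $M=\min\{|E|,1-|E|\}$. Since $\int w=0$, the relative isoperimetric inequality gives $c\sqrt M\le\int|D\chi_E|\le CM$. Thus $M=0$ or $M\ge c$. By (6) and Chebyshev's inequality, $|v|\le C$. The remaining claims follow from interpolation and (5). $\square$

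## 3 A sixth-order obstacle problem

In this section and the next, $y$ denotes a function in $W^{5,\infty}$ on an interval, with $y^{(5)}$ locally of bounded variation. Thus $y\in C^4$, and $y^{(6)}$ is a measure. We study

$$y^{(6)}=G-\mu,\qquad y\ge0,\qquad\mu\ge0,\qquad y\mu=0,\tag{7}$$

where $G$ is a bounded function and $\mu$ is a measure on the interior of the interval. For $\eta\in C_c^\infty$, integration by parts gives

$$\int\eta\,(y''')^2+\int\eta y\,dy^{(5)}=-\int y'''\,(3\eta'y''+3\eta''y'+\eta'''y).\tag{8}$$

The first lemma is an instance of the energy method for free boundaries [2].

**Lemma 2** *Let $y\ge0$ on a compact interval $J$, and assume that $y\,y^{(6)}\ge m_0y$ as measures, where $m_0>0$. Put $\mathcal E=\int_J\big(y+(y''')^2\big)$. Then $y$ vanishes at all points of $J$ whose distance from both endpoints exceeds $C\mathcal E^{1/7}$. Here $C$ depends only on $m_0$.*

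*Proof* Let $J=[-r_0,r_0]$ and $e(r)=\int_{-r}^r\big(y+(y''')^2\big)$. On an interval of length $\ell$, equivalence of norms and scaling give

$$\ell^{2k-6}\int(y^{(k)})^2\le C\int(y''')^2+C\ell^{-7}\Big(\int y\Big)^2,\qquad k=0,1,2.$$

For $0<\ell<r\le r_0$, use (8) with a cutoff that is supported in $(-r,r)$, equals $1$ on $[-r+\ell,r-\ell]$ and satisfies $|\eta^{(k)}|\le C\ell^{-k}$. We obtain

$$e(r-\ell)\le C\big(e_1+\ell^{-7}e_1^2\big),\qquad e_1=e(r)-e(r-\ell).$$

If $\ell=e(r)^{1/7}$, the right-hand side is at most $2Ce_1$. Hence $e(r-\ell)\le\vartheta e(r)$ with $\vartheta=2C/(2C+1)<1$.

Iterate this step from $r_0$, stopping if $e$ becomes zero. The step lengths sum to at most $\mathcal E^{1/7}/(1-\vartheta^{1/7})$. If this number is at least $r_0$, there is nothing to prove. Otherwise all steps are admissible, and $e$ vanishes at the limiting radius. $\square$

We next verify Robbins' self-similar solution directly. With $q$ from (3), let

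$$A=\frac3{2+5q^2+2q^4},\qquad B=q^4A,\qquad P(t)=\frac{t^2(1-t)^2\,[(1-t)(A-t)+Bt]}{720}.$$

Since $q<1/3$, we have $1<A<3/2$. So $P>0$ on $(0,1)$, and $P^{(6)}=1$. The Taylor coefficients of $720P$ are:

| order | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| at $0$ | $A$ | $B-3A-1$ | $3+3A-2B$ | $B-A-3$ |
| at $1$ | $B$ | $1+3B-A$ | $3+3B-2A$ | $3+B-A$ |

We claim that $P^{(k)}(1)=q^{6-k}P^{(k)}(0)$ for $k\le4$. For $k=2$ and $k=4$, this follows from the definitions of $B$ and $A$. For $k=3$, it reads $1+q^3=A(1-3q^3-3q^4+q^7)$. After division by $1+q$, and with $\sigma=q+1/q$, this becomes

$$(\sigma-1)(2\sigma^2+1)=3(\sigma^3-\sigma^2-2\sigma-2).$$

Equivalently, $(\sigma+1)(\sigma^2-2\sigma-5)=0$, which holds by (3).

Let $\tau_j=(1-q^j)/(1-q)$ and $\tau_\infty=1/(1-q)$. Define

$$R(\tau_j+q^jt)=q^{6j}P(t)\quad(0\le t\le1,\ j\ge0),\qquad R=0\ \text{ on }[\tau_\infty,\infty).$$

Then $R$ solves (7) on $[0,\infty)$ with $G=1$ and the measure

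$$\mu_R=m\sum_{j\ge1}q^{j-1}\delta_{\tau_j}+\chi_{(\tau_\infty,\infty)}\,dt,\qquad m=\frac{(3+B-A)+q(3+A-B)}6>0.$$

**Lemma 3** *There is an absolute constant $\varepsilon_0\in(0,1/2)$ with the following property. Let $y$ solve (7) on $[t_0,\infty)$, have bounded support and satisfy $y(t_0)=y'(t_0)=0$. Assume that $|G/G_*-1|\le\varepsilon\le\varepsilon_0$ for some constant $G_*>0$.*

*(i) If $y''(t_0)=0$, then $y\equiv0$.*

*(ii) If $y''(t_0)=G_*\ell^4P''(0)$ with $\ell>0$, then $y$ has a first zero $t_1>t_0$, and each of the quotients*

$$\frac{t_1-t_0}{\ell},\qquad\frac{y''(t_1)}{q^4\,y''(t_0)},\qquad\frac{\mu(\{t_1\})}{mG_*\ell}\tag{9}$$

*differs from $1$ by at most $C\varepsilon\le1/2$, where $C$ is absolute.*

*Proof* In case (i), integration by parts gives $\int(y''')^2+\int Gy=0$, so $y\equiv0$.

In case (ii), replace $y$ by $y(t_0+\ell\,\cdot)/(G_*\ell^6)$. We may thus assume that $t_0=0$ and $G_*=\ell=1$. Then $Z=y-R$ and its first two derivatives vanish at $0$. Since $y\mu=R\mu_R=0$,

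$$\int_0^\infty(Z''')^2=\int Z(1-G)-\int R\,d\mu-\int y\,d\mu_R\le\varepsilon\int_0^{\tau_\infty}|Z|+(\varepsilon-1)\int_{\tau_\infty}^\infty y.$$

The right-hand side is at most $C\varepsilon\|Z'''\|$. Hence $\|Z'''\|+\|Z\|_{C^2[0,\tau_\infty]}\le C\varepsilon$.

Fix $r\in(0,q/4)$ such that $R''>0$ on $[0,r]\cup[1-r,1+r]$. If $\varepsilon_0$ is small, then $y''>0$ on these two intervals, and $y>0$ on $(0,1-r]\cup[1+r,1+2r]$. Thus $y$ has at most one zero in $(0,1+2r]$.

Take $\phi\in C_c^\infty(0,1+2r)$ with $\phi=1$ on $[1-r,1+r]$. Then

$$\int\phi\,d\mu=m+\int(G-1)\phi+\int Z'''\phi'''=m+O(\varepsilon).$$

So the zero $t_1$ exists and carries the mass $m+O(\varepsilon)$. From $y'(t_1)=0$ we get $R'(t_1)=O(\varepsilon)$, and hence $t_1=1+O(\varepsilon)$. Finally, $y''(t_1)=R''(1)+O(\varepsilon)=q^4P''(0)+O(\varepsilon)$. $\square$

**Lemma 4** *Let $y\not\equiv0$ solve (7) on $[t_0,t^*]$, vanish near $t^*$ and satisfy $y(t_0)=y'(t_0)=0$. Assume that $G$ has left limits everywhere and that $|G/G_*-1|\le\varepsilon_0$ for some $G_*>0$. Then the zero set of $y$ consists of a sequence $t_0<t_1<\dots\to t_\infty<t^*$ and the interval $[t_\infty,t^*]$. Moreover, $y''(t_j)>0$ and $\mu(\{t_j\})>0$ for $j\ge1$, and*

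$$\frac{t_{j+2}-t_{j+1}}{t_{j+1}-t_j}\to q,\qquad\frac{\mu(\{t_{j+1}\})}{\mu(\{t_j\})}\to q.$$

*Proof* Extend the solution beyond $t^*$ by $y=0$, $G=G_*$ and $\mu=G_*\,dt$. Lemma 3(i) shows that $y''(t_0)>0$. Repeated use of Lemma 3(ii) gives consecutive zeros $t_j$ with positive masses and $0<y''(t_j)\to0$. They lie to the left of the interval near $t^*$ on which $y$ vanishes, so they converge to some $t_\infty<t^*$. At that point $y=y'=y''=0$, and Lemma 3(i) gives $y=0$ beyond it.

Now put $G_\infty=G(t_\infty-)$, and redefine $G=G_\infty$ and $\mu=G_\infty\,dt$ on $(t_\infty,\infty)$. For large $j$, Lemma 3 applies at $t_j$ with $G_\infty$ in place of $G_*$ and with $\varepsilon=\varepsilon_j\to0$. The corresponding lengths satisfy

$$\ell_{j+1}/\ell_j=\big(y''(t_{j+1})/y''(t_j)\big)^{1/4}\to q.$$

Both limits now follow from (9). $\square$

## 4 Layered sources

Let $g=g_0$. Averaging over $s$ is an orthogonal projection that commutes with $K$ and does not increase the total variation. By uniqueness, $v_0$ and $w_0$ depend only on $x$. Define

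$$Y_0(t)=1+\int_0^tw_0(x)\,dx.$$

Testing (4) with $\pm\chi_{\{x>t\}}$ gives $|1-Y_0|\le1$. The equality in (4) says that $\int(1-Y_0)\,dv_0'=\int|v_0'|$. Together with (5), this shows that $y=Y_0$ satisfies

$$y^{(6)}=G-\mu,\qquad0\le y\le2,\qquad y\mu^+=0,\qquad(2-y)\mu^-=0,\tag{10}$$

with $\mu=\rho v_0'$ and $G=G_0:=\rho g_0'+2w_0'''-w_0'$. By symmetry, (10) holds on all of $\mathbb R$ for the periodic extensions. Since $w_0$ is even, we also have

$$y(0)=1,\qquad y''(0)=0.\tag{11}$$

A solution of (7) can join the zero function without any touch points, as $(a-t)_+^6/720$ does. The conditions (11) rule this out.

**Lemma 5** *Let $y$ satisfy (10–11) on $[0,T]$ and vanish near $T$, and let $G$ be continuous and positive. Let $a$ be the smallest number such that $y=0$ on $[a,T]$. Then there are points $t<a$, arbitrarily close to $a$, with $y(t)=0$, $y''(t)>0$ and $\mu(\{t\})>0$.*

*Proof* Near $a$ we have $\mu\ge0$, so $y^{(5)}(a-)=\mu(\{a\})\ge0$. The lower derivatives vanish at $a$, and $y\ge0$ to the left of $a$. Hence $y^{(5)}(a-)=0$.

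Suppose that the zeros of $y$ do not accumulate at $a$ from the left. Let $(a',a)\subset(0,a)$ be the maximal interval on which $0<y<2$. On this interval,

$$y(t)=\int_t^a\frac{(\tau-t)^5}{120}\,G(\tau)\,d\tau,$$

so $y'(a')<0$ and $y''(a')>0$. If $a'>0$, then $a'$ is an interior extremum, which contradicts the first inequality. If $a'=0$, the second inequality contradicts (11).

Thus there are zeros $t_0<a$ arbitrarily close to $a$. Choose such a $t_0$ and a $t^*>a$ so close to $a$ that $y<2$ and $|G/G(a)-1|\le\varepsilon_0$ on $[t_0,t^*]$. Lemma 4 completes the proof. $\square$

**Theorem 1** *Assume $\mathcal A\mathbf1$. There are constants $\rho_0,c,C$, depending only on $g_0$, such that for all $\rho\ge\rho_0$:*

*(i) $\|v_0-g_0\|_{L^\infty}\le C\rho^{-1/6}$, and $v_0=g_0$ for $C\rho^{-1/6}<x<1-C\rho^{-1/6}$;*

*(ii) $v_0$ has infinitely many jumps, and one of them has height at least $c\rho^{-1/6}$;*

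*(iii) $G_0>0$ on $[0,1]$, and $Y_0$ vanishes near $1/2$.*

*Proof* Let $\ell=\rho^{-1/6}$ and $y(t)=Y_0(\ell t)$. By (5),

$$y^{(5)}-2\ell^2y'''+\ell^4y'=\ell^{-1}(g_0-v_0)(\ell t).\tag{12}$$

Hence $y$ satisfies (10–11) on $\mathbb R$, where $\mu$ is the derivative of $\ell^{-1}v_0(\ell\,\cdot)$ and

$$G=g_0'(\ell t)+2\ell^2y^{(4)}-\ell^4y''.$$

We first derive bounds that are uniform in $\rho$. Let $e$ be the supremum of $\int(y''')^2$ over all unit intervals. It is finite by periodicity. Let $\eta$ be a translate of a fixed cutoff that equals $1$ on a unit interval and is supported in an interval $J$ of length $2$. Use (8) and $y\mu=-2\mu^-$, and integrate the term $\eta yy^{(4)}$ by parts once. This gives

$$\int\eta\,(y''')^2+2\int\eta\,d\mu^-\le C+C\|y\|_{H^2(J)}\|y\|_{H^3(J)}\le C(1+e)^{5/6}.$$

The last step uses $0\le y\le2$ and $\|y\|_{H^2}\le C\|y\|_{L^2}^{1/3}\|y\|_{H^3}^{2/3}$. Taking the supremum, we find that $e\le C$ and that $\mu^-$ is bounded on unit intervals. Testing (10) with $\eta$ then bounds $\mu^+$ on unit intervals.

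The function in (12) therefore has bounded variation on each $J$. Its integral against $\eta$ is bounded as well, by integration by parts. So this function is uniformly bounded, which proves the first claim in (i). By (12), $y$ is then bounded in $H^5(J)$, and hence in $W^{5,\infty}(\mathbb R)$.

It follows that $G=g_0'(\ell t)+O(\ell^2)\ge\frac12\min g_0'$ on $[0,1/\ell]$ for large $\rho$. Since $yy^{(6)}=Gy+2\mu^-$, Lemma 2 applies there. On a subinterval of length $2L\ge2$ we have $\mathcal E\le CL$. If $L$ is a sufficiently large constant, $y$ vanishes at the midpoint of every such subinterval. Thus $y=0$ on $[L,1/\ell-L]$. This proves (iii) and, by (12), the rest of (i). Lemma 5 gives infinitely many jumps.

Finally, suppose that the largest atom of $\mu$ tends to zero along a sequence $\rho_n\to\infty$. On $[0,L+1]$, a subsequence satisfies $y_n\to y_\infty$ in $C^4$ and $G_n\to g_0'(0)$ uniformly, and the measures $\mu_n^\pm$ converge weakly. The limit satisfies the assumptions of Lemma 5. Hence the limit measure has a positive atom at an interior point where $y_\infty=0$ and $y_\infty''>0$.

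On a fixed neighborhood of that point, $y_n''>0$ and $y_n<2$ for large $n$. There $\mu_n$ is concentrated at one point, and weak convergence keeps its mass away from zero. This is a contradiction. The jumps of $v_0$ are $\ell$ times the atoms of $\mu$, so (ii) follows. $\square$

## 5 Sources without symmetry

Fix $\rho\ge\rho_0$, and let $[a,b]\subset(0,1)$ be the component of $\{Y_0=0\}$ that contains $1/2$. Choose $0<r<\min\{a,1-b,b-a\}$ such that

$$Y_0<\tfrac12\ \text{ and }\ |w_0'|<1\ \text{ on }[a-r,b+r],\qquad|G_0/G_0(a)-1|<\tfrac12\varepsilon_0\ \text{ on }[a-r,a+r].$$

By Lemma 5, there is a point $\bar t\in(a-r,a)$ at which $Y_0=0$, $Y_0''>0$ and $v_0$ jumps. Choose compact intervals $I_-\subset(a-r,\bar t)$ and $I_+\subset(b,b+r)$, of positive length, on which $Y_0>0$. Let $I_0$ be the open interval between them, and let $I=I_-\cup I_0\cup I_+$.

In the next three lemmas, $g$ is sufficiently close to $g_0$, and limits are taken as $g\to g_0$ in $C^1(\overline\Omega)$. We write $\langle\cdot\rangle$ for the mean over one period in $s$, and $\psi(p)=p/\sqrt{1+p^2}$.

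### 5.1 The level curves

**Lemma 6** *There is a function $\gamma(s,t)$ on $\mathbb R\times I$, even and 2-periodic in $s$, such that*

$$-\partial_s\psi(\gamma_s)+w(s,\gamma)=\Lambda(t):=\langle w(\cdot,\gamma)\rangle,\qquad\langle\gamma\rangle=t.\tag{13}$$

*Moreover, $\gamma-t\to0$ in $C^3(I;C^2)$, and $\gamma_{sss}$ is continuous and tends uniformly to zero.*

*Proof* Let $X^k$ be the space of even, 2-periodic $C^k$ functions of $s$ with mean zero. Consider

$$(\xi,t,w)\mapsto-\partial_s\psi(\xi_s)+w(\cdot,t+\xi)-\langle w(\cdot,t+\xi)\rangle\in X^0$$

for $\xi\in X^2$ and even periodic $w\in C^3$. This map is $C^3$ and vanishes at $(0,t,w_0)$ for every $t$. Its $\xi$-derivative there is $-\partial_s^2+w_0'(t)$, which is invertible for $t\in I$ because $|w_0'|<\pi^2$.

The implicit function theorem, the compactness of $I$ and Lemma 1 give $\gamma=t+\xi$ with $\xi\to0$ in $C^3(I;C^2)$. For the last claim, differentiate $\gamma_{ss}=(1+\gamma_s^2)^{3/2}(w(s,\gamma)-\Lambda)$ with respect to $s$ and use $\partial_sw\to0$. $\square$

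Since $\gamma_t\to1$, the graphs $x=\gamma(s,t)$ foliate a strip. We call them leaves and use $(s,t)$ as coordinates. We write $\hat\phi(s,t)=\phi(s,\gamma(s,t))$, and $S(J)\subset\Omega$ for the union of the leaves with $t\in J$. Define $Y$ by

$$Y'=\Lambda,\qquad\min_IY=0.$$

Then $Y\to Y_0$ in $C^4(I)$. In particular, $0\le Y\le2/3$, and $Y$ has a zero $t_*\in I_0$.

**Lemma 7** *In $S(I_0)$ we have $\hat v(s,t)=V(t)$, where $V$ is nondecreasing and $YV'=0$.*

*Proof* We adapt the classical calibration by a field of extremals. Let $\nu$ be the upward unit normal of the leaves. By (13), $\operatorname{div}\nu=-\partial_s\psi(\gamma_s)=Y'(t)-w$.

Define $H$ by $\hat H(s,t)=\int_0^s\gamma_t(s',t)\,ds'$, and let $\zeta=(-\partial_xH,\partial_sH)$. Then $\operatorname{div}\zeta=0$ and $\zeta\cdot\nabla t=\hat H_s/\gamma_t=1$. On the sides $s=0,1$, the function $H$ is constant and $\gamma_s=0$. Thus both $\nu$ and $\zeta$ are tangent to these sides. Both fields tend uniformly to $(0,1)$. Consequently, the $C^1$ field $z=\nu-Y(t)\zeta$ satisfies

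$$\operatorname{div}z=-w,\qquad|z|^2=1-Y\big(2\nu\cdot\zeta-Y|\zeta|^2\big)\le1-Y.\tag{14}$$

Let $E$ be any set with $\mathcal F(E)=0$. Since $Y_0(0)=Y_0(1)=1$, integration by parts gives

$$\int_\Omega\big(|D\chi_E|-(1-Y_0(x))D_x\chi_E\big)=\int_E(w-w_0)\le\|w-w_0\|_{L^1}\to0.\tag{15}$$

The measure on the left is nonnegative. In $S(I)$, it dominates both $Y_0(x)|D\chi_E|$ and $(D_x\chi_E)^-$. Hence the perimeter of $E$ in $S(I_\pm)$ tends to zero, uniformly in $E$.

By slicing, the integral over $t\in I_\pm$ of the variation of $\hat\chi_E(\cdot,t)$ also tends to zero. This variation is an integer for a.e. $t$, so it vanishes on a set of positive measure. We can therefore choose $t_\pm\in I_\pm$ such that both traces of $\chi_E$ on the leaf $t_\pm$ equal a constant $e_\pm\in\{0,1\}$.

Put $S'=S((t_-,t_+))$. Since $D_x\chi_E(S')=e_+-e_-$, (15) implies that $e_-\le e_+$. Let $E'$ agree with $E$ outside $S'$. Inside $S'$, let $\chi_{E'}=e_-$ for $t<t_*$ and $\chi_{E'}=e_+$ for $t>t_*$. On the leaf $t_*$ we have $z=\nu$, so $|D\chi_{E'}|=z\cdot D\chi_{E'}$ in $S'$. By (6), (14) and the Gauss–Green formula,

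$$0\ge\mathcal F(E)-\mathcal F(E')=\int_{S'}\big(|D\chi_E|-z\cdot D\chi_E\big).$$

In view of (14), the measure $D\chi_E$ is concentrated on $\{Y=0\}$ and equals $\nu|D\chi_E|$ in $S'\supset S(I_0)$.

By (6) and the coarea formula, the same is true of $Dv$ in $S(I_0)$. Thus $D_s\hat v=0$, while $D_t\hat v$ is nonnegative and concentrated on $\{Y=0\}$. $\square$

### 5.2 Reduction to the obstacle problem

Estimate (5) controls the fourth derivatives of $w$ only in $L^p$, but Lemma 4 requires uniform control of $G$. Averaging along the leaves closes this gap. We take $V$ to be left-continuous.

**Lemma 8** *Let $\omega=\gamma_t^5(1+\gamma_s^2)^{-2}$. On $I_0$,*

$$Y^{(6)}=G-\rho\langle\omega\rangle V',\tag{16}$$

*where $G$ has left limits everywhere and $G\to G_0$ uniformly.*

*Proof* Write $\theta=\gamma_s$, $\gamma_k=\partial_t^k\gamma$ and $W_{i,j}=\widehat{\partial_s^i\partial_x^jw}$. For $i+j\le3$, the function $W_{i,j}$ is continuous, belongs to $W^{1,p}$ and satisfies

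$$\partial_tW_{i,j}=\gamma_1W_{i,j+1},\qquad\partial_sW_{i,j}=W_{i+1,j}+\theta W_{i,j+1}.\tag{17}$$

*Step 1: a formula for $Y^{(5)}$.* Define the symmetric forms

$$\Phi_k[\phi_1,\dots,\phi_k]=\Big\langle\psi^{(k-1)}(\theta)\prod_i\partial_s\phi_i+W_{0,k-1}\prod_i\phi_i\Big\rangle,\qquad1\le k\le5.$$

For fixed arguments, the $t$-derivative of $\Phi_k[\,\cdots]$ is $\Phi_{k+1}[\gamma_1,\cdots]$. Below, exponents inside square brackets denote repeated arguments.

Equation (13) says that $\Phi_1[\phi]=Y'\langle\phi\rangle$ for all periodic $\phi\in C^1$. Three differentiations give

$$\begin{aligned}\Phi_2[\gamma_1,\phi]&=Y''\langle\phi\rangle,\\ \Phi_3[\gamma_1^2,\phi]+\Phi_2[\gamma_2,\phi]&=Y'''\langle\phi\rangle,\\ \Phi_4[\gamma_1^3,\phi]+3\Phi_3[\gamma_1,\gamma_2,\phi]+\Phi_2[\gamma_3,\phi]&=Y^{(4)}\langle\phi\rangle.\end{aligned}$$

Note that $\langle\gamma_1\rangle=1$ and $\langle\gamma_2\rangle=\langle\gamma_3\rangle=0$. Taking $\phi=\gamma_3,\gamma_2,\gamma_1$ in the three lines, respectively, we obtain

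$$Y^{(4)}=\Phi_4[\gamma_1^4]+6\Phi_3[\gamma_1^2,\gamma_2]+3\Phi_2[\gamma_2^2].$$

The right-hand side is the mean of a $W^{1,p}$ function, so we may differentiate once more. The terms containing $\gamma_3$ cancel, by the second line with $\phi=\gamma_3$. (This is the familiar "$2n+1$ rule" of perturbation theory.) Thus, for a.e. $t$,

$$\begin{aligned}Y^{(5)}&=\Phi_5[\gamma_1^5]+10\Phi_4[\gamma_1^3,\gamma_2]+15\Phi_3[\gamma_1,\gamma_2^2]\\&=\langle\gamma_1^5W_{0,4}\rangle+10\langle\gamma_1^3\gamma_2W_{0,3}\rangle+U.\end{aligned}\tag{18}$$

Here $U$ consists of $15\langle\gamma_1\gamma_2^2W_{0,2}\rangle$ and the three terms involving $\psi$, each of which has a factor $\partial_s\gamma_1$. By Lemmas 1 and 6, $U\to0$ in $C^1$.

*Step 2: averages of fourth derivatives.* For $0\le i\le4$, let $c_i(\theta)=(-\theta)^i(1+\theta^2)^{-2}$. The quartic form $\xi_1^i\xi_2^{4-i}-c_i(\theta)(\xi_1^2+\xi_2^2)^2$ vanishes when $\xi_1=-\theta\xi_2$. It therefore equals

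$$(\xi_1+\theta\xi_2)\sum_{j=0}^3c_{ij}(\theta)\,\xi_1^j\xi_2^{3-j},$$

with smooth coefficients $c_{ij}$. By (17), this means that

$$W_{i,4-i}=c_i(\theta)\,\widehat{\Delta^2w}+\sum_{j=0}^3c_{ij}(\theta)\,\partial_sW_{j,3-j}\quad\text{a.e.}$$

By (5) and Lemma 7, $\widehat{\Delta^2w}=f-\rho V(t)$, where $f=\rho\hat g+2\widehat{\Delta w}-\hat w$. The functions $f$ and $f_t$ are continuous and uniformly bounded, and $f_t\to G_0$ uniformly. For every $\chi\in C^1$ that is periodic in $s$, integration by parts along the leaves now gives, for a.e. $t$,

$$\langle\chi W_{i,4-i}\rangle=\big\langle\chi c_i(\theta)(f-\rho V)\big\rangle-\sum_{j=0}^3\big\langle\partial_s(\chi c_{ij}(\theta))\,W_{j,3-j}\big\rangle.\tag{19}$$

*Step 3: conclusion.* Insert (19), with $i=0$ and $\chi=\gamma_1^5$, into (18). This yields

$$Y^{(5)}=\langle\omega f\rangle-\rho\langle\omega\rangle V+\sum_{j=0}^3\langle\chi_jW_{j,3-j}\rangle+U,\tag{20}$$

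where $\chi_j=-\partial_s(\gamma_1^5c_{0j}(\theta))$, with $10\gamma_1^3\gamma_2$ added when $j=0$. By Lemma 6, $\chi_j\to0$ and $\omega\to1$ in $C^1$. Furthermore,

$$\frac d{dt}\langle\chi_jW_{j,3-j}\rangle=\langle(\partial_t\chi_j)W_{j,3-j}\rangle+\langle\chi_j\gamma_1W_{j,4-j}\rangle.$$

Apply (19) again to the last term, now with $\chi=\chi_j\gamma_1$. The derivative then takes the form $h_1+h_2V$, where $h_1,h_2$ are continuous and tend uniformly to zero.

Differentiating (20), we obtain (16) with $G=G_1+G_2V$. Here $G_1,G_2$ are continuous, and $G_1\to G_0$ and $G_2\to0$ uniformly. Since $V$ is monotone and uniformly bounded, the lemma follows. $\square$

### 5.3 The main theorem

**Theorem 2** *Assume $\mathcal A\mathbf1$ and let $\rho\ge\rho_0$. There is $\delta=\delta(g_0,\rho)>0$ such that the following holds whenever $\|g-g_0\|_{C^1(\overline\Omega)}<\delta$. There are $C^2$ functions*

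$$0<\Gamma_1<\Gamma_2<\dots<\Gamma_\infty<1\quad\text{on }[0,1],\qquad\Gamma_j\to\Gamma_\infty\ \text{ in }C^2,$$

*such that the solution $v$ of (1–2) is constant between consecutive curves $x=\Gamma_j(s)$ and jumps by some $\beta_j>0$ across the $j$-th curve. Moreover,*

$$\frac{\beta_{j+1}}{\beta_j}\to q,\qquad\frac{\Gamma_{j+2}(s)-\Gamma_{j+1}(s)}{\Gamma_{j+1}(s)-\Gamma_j(s)}\to q\quad\text{uniformly in }s,$$

*where $q$ is defined by (3).*

*Proof* By Lemmas 7 and 8, $Y$ solves (7) on $I_0$ with $\mu=\rho\langle\omega\rangle V'$. For small $\delta$, we have $|G/G_0(a)-1|\le\varepsilon_0$ on $I_0\cap[a-r,a+r]$.

On $[a,a+r]$ we have $Y\to Y_0=0$ in $C^4$. Lemma 2 therefore shows that $Y$ vanishes near $t^*=a+r/2$ for small $\delta$.

Choose an open interval $J\ni\bar t$, contained in $I_0\cap(a-r,a)$, such that $Y_0''>0$ on its closure. For small $\delta$, also $Y''>0$ on $J$. By Lemmas 1 and 6, $V\to v_0$ in $L^1(J)$. Since $v_0$ jumps at $\bar t$, the function $V$ is not constant on $J$ for small $\delta$. Hence $Y$ has a zero $t_0\in J$, and $Y'(t_0)=0<Y''(t_0)$.

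Lemma 4 now applies on $[t_0,t^*]$. Put $\Gamma_j=\gamma(\cdot,t_j)$ for $1\le j\le\infty$. Then $V$ is constant on each interval $(t_j,t_{j+1})$, and as $j\to\infty$,

$$\beta_j=\frac{\mu(\{t_j\})}{\rho\langle\omega\rangle(t_j)},\qquad\Gamma_{j+1}-\Gamma_j=\big(\gamma_t(\cdot,t_\infty)+o(1)\big)(t_{j+1}-t_j).$$

The functions $\langle\omega\rangle$ and $\gamma_t$ are continuous and positive, so both limits follow. $\square$

## 6 Consequences for the split Bregman algorithm

Let $V_h$ be the space of continuous piecewise linear functions on a triangulation of $\Omega$. Let $K_h:V_h\to L^2(\Omega)$ be the discrete solution operator, and let the discrete data satisfy $\|d_h\|\le D$. For a penalty $\lambda>0$, put $\alpha=\lambda/\rho$. With the state eliminated, Algorithm 2 of [12] starts from $p^0=b^0=0$ and computes

$$\begin{aligned}v_h^{k+1}&=\arg\min_{\phi\in V_h}\ \tfrac\rho2\|K_h\phi-d_h\|^2+\tfrac\lambda2\|\nabla\phi-p^k+b^k\|^2,\\p^{k+1}&=\arg\min_p\ \textstyle\int_\Omega|p|+\tfrac\lambda2\|\nabla v_h^{k+1}-p+b^k\|^2,\\b^{k+1}&=b^k+\nabla v_h^{k+1}-p^{k+1}.\end{aligned}$$

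The following bounds are elementary once $v$ is known to have an edge. Theorem 2 makes them apply to smooth sources.

**Corollary 1** *Let $g$, $\rho$ and $v$ be as in Theorem 2.*

*(i) For all meshes, all $\lambda>0$ and all $k\ge1$,*

$$\|v_h^k-v\|\ge c\,(1+k/\alpha)^{-1/2},$$

*where $c$ depends only on $g$, $\rho$ and $D$.*

*(ii) On a quasi-uniform family of triangulations, every continuous piecewise polynomial $\phi$ of a fixed degree satisfies $\|\phi-v\|\ge ch^{1/2}$.*

*Proof* For small $\epsilon$, we have $v(s,x+\epsilon)-v(s,x)=\beta_2$ on the band $\Gamma_2-\epsilon<x<\Gamma_2$. Hence every $\phi\in H^1(\Omega)$ satisfies $\beta_2\sqrt\epsilon\le2\|\phi-v\|+\epsilon\|\nabla\phi\|$. Taking $\sqrt\epsilon$ to be a small multiple of $(1+\|\nabla\phi\|)^{-1}$ gives

$$\|\phi-v\|\ge c\,(1+\|\nabla\phi\|)^{-1}.\tag{21}$$

For (i), we use the Douglas–Rachford variables of the method, cf. [16]:

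$$e^k=p^k+b^k,\qquad r^k=p^k-b^k,\qquad n^k=2\nabla v_h^{k+1}-r^k.$$

Since $\lambda b^k\in\partial|\cdot|(p^k)$ pointwise, we have $p^k\cdot b^k\ge0$ and $\|r^k\|\le\|e^k\|$. Testing the optimality condition for $v_h^{k+1}$ with $v_h^{k+1}$ gives

$$\|n^k\|^2=\|r^k\|^2-\tfrac4\alpha\big(K_hv_h^{k+1}-d_h,\,K_hv_h^{k+1}\big)\le\|e^k\|^2+D^2/\alpha.$$

Now $e^{k+1}=(n^k+e^k)/2$ and $\nabla v_h^{k+1}=(n^k+r^k)/2$. Both therefore have squared norm at most $\|e^k\|^2+D^2/(2\alpha)$. By induction, $\|\nabla v_h^k\|^2\le kD^2/(2\alpha)$, and (21) yields (i).

For (ii), let $\Pi$ denote elementwise averaging. Since $v\in BV\cap L^\infty$, we have $\|v-\Pi v\|\le Ch^{1/2}$. If $\|\phi-v\|\le h^{1/2}$, the inverse inequality gives $\|\nabla\phi\|\le Ch^{-1}\|\phi-\Pi v\|\le Ch^{-1/2}$. Then (21) yields (ii). $\square$

For fixed $\lambda$, part (i) excludes every estimate of the form $\|v_h^k-v\|\le C\vartheta^k+\epsilon(h)$, with $\epsilon(h)\to0$ and with $C$ and $\vartheta<1$ independent of $h$. Part (ii) shows that continuous elements of higher degree cannot achieve an order better than $h^{1/2}$ on quasi-uniform meshes.

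*Remark* The shrinkage formula in [12] acts componentwise, which corresponds to the penalty $|D_sv|+|D_xv|$. For $g=g_0$, the averaging argument in Sect. 4 shows that this penalty gives the same minimizer. Also $p^k\cdot b^k\ge0$ still holds. Thus Theorem 1, and Corollary 1 for $g=g_0$, cover that variant as well.

## 7 Conclusions

For large $\rho$, the TV-regularized problem (1–2) turns every $C^1$ ramp with positive slope into a function with infinitely many edges. The largest of them has order $\rho^{-1/6}$, the same order as the whole uniform error. The infinite staircase and its ratio $q$ persist on a $C^1$-open set of two-dimensional sources. The inclusion of jump sets known from denoising therefore fails robustly for this problem. Moreover, no smoothness assumption on the source gives the unconstrained split Bregman algorithm, with a fixed penalty, a mesh-independent geometric rate.

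These results concern pure TV-regularization ($\kappa=0$ in [12]) with distributed observations, and we have not estimated the radius $\delta$. They do not affect the analysis of the inner MINRES iteration in [12], nor the constrained formulation $Kv=d$, whose solution for exact data is $g$ itself.

## References

1. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford (2000)
2. Antontsev, S.N., Díaz, J.I., Shmarev, S.: Energy Methods for Free Boundary Problems. Birkhäuser, Boston (2002)
3. Bredies, K., Iglesias, J.A., Mercier, G.: Boundedness and unboundedness in total variation regularization. arXiv:2203.03264 (2022)
4. Caponigro, M., Ghezzi, R., Piccoli, B., Trélat, E.: Regularization of chattering phenomena via bounded variation control. arXiv:1303.5796 (2013)
5. Caselles, V., Chambolle, A., Novaga, M.: The discontinuity set of solutions of the TV denoising problem and some extensions. Multiscale Model. Simul. **6**, 879–894 (2007)
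6. Chambolle, A., Duval, V., Peyré, G., Poon, C.: Geometric properties of solutions to the total variation denoising problem. arXiv:1602.00087 (2016)
7. Chambolle, A., Łasica, M.: Inclusion and estimates for the jumps of minimizers in variational denoising. SIAM J. Imaging Sci. **17** (2024)
8. Chavent, G., Kunisch, K.: Regularization of linear least squares problems by total bounded variation. ESAIM Control Optim. Calc. Var. **2**, 359–376 (1997)
9. Christof, C.: A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation. arXiv:2506.12768 (2025)
10. Cristinelli, G., Iglesias, J.A., Walter, D.: Linear convergence of a one-cut conditional gradient method for total variation regularization. arXiv:2504.16899 (2025)
11. De Castro, Y., Duval, V., Petit, R.: Exact recovery of the support of piecewise constant images via total variation regularization. Inverse Probl. **40** (2024)
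12. Elvetun, O.L., Nielsen, B.F.: The split Bregman algorithm applied to PDE-constrained optimization problems with total variation regularization. Comput. Optim. Appl. **64**, 699–724 (2016)
13. Flinth, A., Weiss, P.: Exact solutions of infinite dimensional total-variation regularized problems. arXiv:1708.02157 (2017)
14. Hafemeyer, D., Mannel, F., Neitzel, I., Vexler, B.: Finite element error estimates for one-dimensional elliptic optimal control by BV functions. arXiv:1902.05893 (2019)
15. Robbins, H.: Junction phenomena for optimal control with state-variable inequality constraints of third order. J. Optim. Theory Appl. **31**, 85–99 (1980)
16. Setzer, S.: Operator splittings, Bregman methods and frame shrinkage in image processing. Int. J. Comput. Vis. **92**, 265–280 (2011)
17. Zelikin, M.I., Borisov, V.F.: Theory of Chattering Control. Birkhäuser, Boston (1994)
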